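# Scale-Adaptive Search with Frozen Heuristic Noise Is Polynomial on Every Invertible State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit-based planners treat heuristic values as noisy rewards of unknown scale. A heuristic, however, returns the same value whenever a state is evaluated, so its errors cannot be removed by pulling an arm again. We determine what such *frozen* noise costs in agile search. Let the goal be $d$ steps away, and let the heuristic have independent Gaussian errors whose unknown standard deviations differ between states and are at most $\sigma$. Greedy Best First Search is exponential in $\sigma$, even on trees. We give an algorithm that needs $\tilde O(d\sigma^6)$ expansions on every bounded-degree state space with invertible actions, and we prove that the exponent 6 is optimal. A variant that only compares heuristic values remains polynomial under heavy tails and unknown monotone distortions. Invertibility is essential. If undoing an action takes two steps, the optimal cost per step becomes $\sigma^{\Theta(\log\sigma)}$. If undoing is unrestricted, every algorithm is exponential in $\sigma$.

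## 1 Introduction

Agile planning asks for any plan as quickly as possible. Its standard algorithm, Greedy Best First Search (GBFS), follows the heuristic without reservation, and much work has added exploration to it [14, 16, 17]. Wissow and Asai [18] obtained strong empirical results with a Monte Carlo Tree Search (MCTS) that averages heuristic values over subtrees and adapts to their spread. Their analysis concerns the regret of a bandit with independent pulls. They also observed that rewards in planning are deterministic, so that regret might say little about search effort.

Asai [1] recently formalized this situation: each state receives a random heuristic error once and keeps it. He showed that GBFS then needs time exponential in the noise scale. This leaves open whether the exponential cost belongs to GBFS or to the problem. It also leaves open whether averaging can help in a state space that lacks the regular shape of a tree.

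We answer both questions. Our contributions, summarized in Table 1, are as follows.

- We present PatchSearch, which is polynomial in the noise scale on every invertible state space. It needs no knowledge of the noise scale or the solution length, and its bound does not depend on the number of states.
- We prove a lower bound for all algorithms that matches it up to logarithmic factors.
- We show that, on invertible state spaces, a small ordinal advantage over guessing already gives polynomial-time search.
- We show that polynomial time is impossible as soon as undoing an action takes two steps.

| Noise | State space | Worst-case evaluations per step |
|---|---|---|
| Redrawn at each evaluation | any | $\tilde O(\sigma^2)$, by repetition |
| Frozen | actions undone in one step | $\tilde\Theta(\sigma^6)$ (Thm. 1) |
| Frozen | undone in $\lambda\ge2$ steps, $\lambda$ fixed | $\sigma^{\Theta(\log\sigma)}$ (Thm. 3) |
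| Frozen | directed, no dead ends | $2^{\Omega(\sigma)}$ (Thm. 4) |

*Table 1. The branching factor is a constant $b\ge4$, and $\sigma\le d\le2^\sigma$. Tildes hide powers of $\log(d\sigma)$.*

## 2 Background

### 2.1 Forward Search

A task consists of a finite or countable directed graph on a state set $V$, an initial state $s_0$, and a set of goal states. Arcs have unit cost and out-degrees are at most $b$. We write $h^*(v)$ for the distance from $v$ to the nearest goal, and $d=h^*(s_0)$, with $1\le d<\infty$.

Initially only $s_0$ is generated. *Expanding* a generated state generates and evaluates its successors. The search ends when a goal is generated. Its cost is the number of expansions, each of which makes at most $b$ evaluations.

A task is *$\lambda$-undoable* if every arc $(u,v)$ has a return path from $v$ to $u$ of length at most $\lambda$. In such a task,

$$h^*(v)\le h^*(u)+\lambda\operatorname{dist}(u,v).\tag{1}$$

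A task is *invertible* if it is 1-undoable, that is, if its graph is undirected. Blocksworld, Logistics and the sliding-tile puzzles are examples.

### 2.2 Frozen Noise

We use the model of [1], allowing each state its own variance.

**Definition 1.** A heuristic has *frozen noise of scale $\sigma$* if $h(v)=h^*(v)+\xi_v$, where the errors $\xi_v\sim\mathcal N(0,\sigma_v^2)$ are independent and drawn once, and $\sigma_v\le\sigma$ for all $v$.

We take $\sigma\ge2$. The task and the $\sigma_v$ are fixed before the noise is drawn. Expectations are over the noise and the algorithm's random choices. We write $x_+=\max(x,0)$, and $\operatorname{avg}_S$ for the average over a set $S$.

## 3 Existing Backups under Frozen Noise

MCTS planners summarize a subtree by the minimum or the mean of its leaf values. The minimum, or Full-Bellman backup, gives GBFS. On a $b$-ary tree with large $b$, GBFS needs $(d-1)\exp(\Omega(\sigma(\ln b)^{3/2}))$ expansions in expectation [1]. Its dependence on $\sigma$ is in fact worse.

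**Proposition 1.** On the infinite ternary tree with one goal at depth $d\ge2$ and all $\sigma_v=\sigma$, GBFS needs $\exp(\Omega(\sigma^2))$ expansions in expectation.

*Proof.* Suppose the correct child of $s_0$ has error at least $t+1$, so that its value is at least $d+t$. The other two subtrees contain $2\cdot3^{t-1}$ states at depth $t$. For each of them, with probability at least $2^{-t}$, all $t$ states on the path to it have values below $d+t$. It is then expanded before the correct child. The expected cost is thus at least $\frac23(3/2)^t\,P(\mathcal N(0,\sigma^2)\ge t+1)$. Take $t=\lceil\sigma^2\ln(3/2)\rceil$. ∎

The mean, or Monte-Carlo backup, does reduce noise: an average over $\sigma^2$ distinct states has constant error. Two issues stand between this observation and a guarantee.

First, averaging changes the quantity being estimated. The mean of $h^*$ over the states nearest to $v$ can differ from $h^*(v)$ by an amount comparable to their distance from $v$. This distance is small in bushy regions and large in corridors, while $h^*$ differs by at most 1 between neighbors in an invertible task. The averaged heuristic can therefore have local minima even without noise.

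Second, a search reuses its samples. It moves toward regions whose errors happen to be favorable, and then averages over sets that overlap the ones that led it there. Concentration bounds for a fixed set do not apply to these sets.

## 4 Search for Unknown Noise Scales

We address the first issue by choosing the sets to average over, and the second by randomizing the selection among them.

Fix a sample size $M$. The *ball* $B(u)$ consists of the first $M$ states expanded by breadth-first search from $u$, under a fixed successor order. The *radius* $r(u)$ is the largest $r$ such that $B(u)$ contains all states within distance $r$ of $u$. We may assume that more than $M$ states are reachable, since otherwise the first ball contains a goal. Then $0\le r(u)<M$. Every state of $B(u)$ is within distance $r(u)+1$ of $u$, and computing $B(u)$ generates all states within that distance.

A *patch* is a set $S$ of $M$ states with a known integer *bonus* $a_S(v)$ for each $v\in S$. We define

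$$\Psi_S(v)=h^*(v)-a_S(v),\qquad Y(S)=\operatorname{avg}_S\,(h-a_S).$$

The *score* $Y(S)$ is observable and estimates $\operatorname{avg}_S\Psi_S$.

**Definition 2.** Let $\Phi:V\to\mathbb Z_{\ge0}$ satisfy $\Phi\le h^*$. A *generator of cost $N$* for $\Phi$ is a deterministic procedure that does not read $h$. Given a state $u$, it makes at most $N$ expansions and either finds a goal or returns at most $N$ patches. In the latter case:

- every returned patch $S$ has $\Psi_S(v)\ge\Phi(v)$ for all $v\in S$;
- some returned patch $S$ has $\Psi_S(v)\le\Phi(u)-1$ for all $v\in S$.

For invertible tasks we use the optimistic potential $\Phi(v)=(h^*(v)-r(v))_+$, which is the smallest value of $h^*$ within distance $r(v)$ of $v$.

> **Algorithm 1: Patches$(u)$.** Stop as soon as a goal is generated.
>
> Compute $B(u)$. From each state $w$ at distance $r(u)+1$ from $u$, run a separate breadth-first search. When it dequeues a state $z$ at depth $k$, compute $B(z)$ and $r(z)$, and proceed as follows.
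>
> 1. If $r(z)<k$, output $B(z)$ with all bonuses 0. Do not enqueue the successors of $z$.
> 2. If $r(z)\ge k$, call $z$ *thin* and enqueue its successors not yet seen by this search.
> 3. Once this search has $M$ thin states, output them as a patch with bonuses $a(v)=r(v)$, and end this search.

**Lemma 1.** On an invertible task, Algorithm 1 is a generator of cost $3b^2M^3$ for $\Phi$.

*Proof.* There are at most $bM$ choices of $w$, and each search dequeues at most $1+bM$ states. This gives the cost. Suppose no goal is generated. Then $h^*(v)>r(v)+1$ for every state whose ball was computed, so $\Psi_S\ge\Phi$ on every patch.

Choose $w$ on a shortest path from $u$ to a goal. Then $h^*(w)=\Phi(u)-1$. By (1), a thin state $z$ at depth $k$ satisfies

$$h^*(z)-r(z)\le h^*(w)+k-r(z)\le h^*(w).$$

If the search from $w$ finds $M$ thin states, they form the required patch.

Otherwise that search exhausts its queue. Follow a shortest path $w=w_0,w_1,\dots$ to a goal. As long as its predecessors on the path are thin, $w_k$ is dequeued at depth exactly $k$. Since no goal is generated, there is a first $w_k$ that is not thin. Its ball is output, and each $v\in B(w_k)$ satisfies

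$$h^*(v)\le h^*(w)-k+r(w_k)+1\le h^*(w).\qquad∎$$

In words, either the shortest path reaches a region bushy enough to measure, or there are enough thin states to measure those instead. The score of a thin patch is a mean minus a local measure of spread. It resembles the UCB1-Normal2 index $\hat\mu-\hat\sigma\sqrt{2\log T}$ of [18], whose bonus also does not shrink with the number of samples. Our bonus comes from the graph rather than from the sample variance.

> **Algorithm 2: Run$(D,M)$,** for a generator of cost $N=N(M)$.
>
> Set $\beta=3\ln(2^{11}D^7N)$ and the *level* $\ell=D$. Let the incumbent be $\{s_0\}$, and let the pool contain the patches generated from $s_0$. Repeat $16D$ times:
>
> 1. **Scan.** For $j=0,1,\dots,\ell-1$ in increasing order, and for each $S$ in the pool, *test* $(j,S)$. The test passes, using fresh randomness, with probability
> $$\frac1{1+\exp\big(\beta\,(Y(S)-j-\tfrac12)\big)}.$$
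> At the first pass, make $S$ the incumbent, set $\ell=j$, and end the scan.
> 2. **Draw.** Pick $u$ uniformly from the incumbent, and add the patches generated from $u$ to the pool.

**Lemma 2.** For any generator, if $D\ge d$ and $M\ge2\beta^2\sigma^2$, then Run$(D,M)$ fails to find a goal with probability at most $D^{-2}+2^{-\lfloor D/d\rfloor}$.

The proof is in Sec. S1. Its idea is that an error can influence the run only in proportion to the chance that its state is drawn. Once the state is drawn, the level moves below it, and the growing margin compensates for further reuse.

*PatchSearch* executes Run$(D,M)$ for all pairs of powers of two, in increasing order of $D\cdot N(M)$, until a goal is found. It uses the degree bound $b$ and has no hyperparameter.

**Theorem 1 (Main Result).** On every invertible task with frozen noise of scale $\sigma$, PatchSearch finds a goal after

$$O\big(d\,b^2\sigma^6\log^7(db\sigma)\big)$$

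expansions in expectation. Conversely, for all large $\sigma$, all $d\ge\sigma$, and every randomized algorithm, there is an invertible task with $b=4$ and all $\sigma_v=\sigma$ on which the algorithm needs

$$\Omega\big(d\,\sigma^6/\log^{13}\sigma\big)$$

expansions in expectation. This holds even if the algorithm knows $d$ and $\sigma$.

*Proof.* (Sketch of Secs. S2 and S3.) By Lemmas 1 and 2, $O(d)$ calls to the generator suffice with $M=\tilde O(\sigma^2)$, and each costs $O(b^2M^3)$. For the lower bound, we hide an exit behind three consecutive choices among nearly $\sigma^2$ options each. Decoy routes confine the effect of these choices on $h^*$, so that they cannot be learned one at a time. ∎

Search therefore remains polynomial even when the noise is polynomially *larger* than the solution length.

Definition 1 still assumes that $h$ is unbiased and measured in steps. The next result removes this assumption.

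**Definition 3.** A heuristic with independent frozen values has *advantage* $\gamma>0$ if there are nondecreasing thresholds $(\theta_x)_{x\in\mathbb Z}$ such that

$$P(h(v)\le\theta_x)\ge\tfrac12+\gamma\ \text{ if }h^*(v)\le x,\qquad P(h(v)\le\theta_x)\le\tfrac12-\gamma\ \text{ if }h^*(v)>x.$$

For example, let $h(v)=\varphi(h^*(v)+\sigma_v\zeta_v)$, where $\varphi$ is any strictly increasing function, $\sigma_v\le\sigma$, and each $\zeta_v$ is standard Gaussian or Cauchy. This heuristic has advantage $\Omega(1/\sigma)$.

**Theorem 2.** There is a deterministic algorithm, using $h$ only through comparisons, with the following property. On every finite invertible task, for every heuristic with advantage $\gamma$ and every $\delta\in(0,1)$, it finds a goal with probability at least $1-\delta$ within

$$d\,b^2\operatorname{poly}\big(1/\gamma,\ \log(|V|/\delta)\big)$$

expansions. It does not know $\gamma$ or the thresholds.

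The proof is in Sec. S2. For a STRIPS task, $\log_2|V|$ is at most the number of propositions.

## 5 The Role of Invertibility

**Undoable actions.** Lemma 1 has no slack. It needs $h^*$ to rise no faster along an arbitrary path than it falls along a shortest path to the goal. The next theorem shows that this restriction belongs to the problem.

**Theorem 3.** Fix $b\ge4$ and an integer $\lambda\ge2$. On every $\lambda$-undoable task with frozen noise of scale $\sigma$, PatchSearch with a different generator needs

$$d\exp\big(O(\log^2(\sigma+\log d))\big)$$

expansions in expectation. For all large $\sigma$ and all $d\ge\sigma$, every algorithm needs $d\exp(\Omega(\log^2\sigma))$ expansions in expectation on some 2-undoable task with $b=4$.

**Unrestricted actions.** Without a bound on $\lambda$, exponential cost is unavoidable.

**Theorem 4.** For all large $\sigma$ and all $d\ge\sigma$, every algorithm needs $d\,2^{\Omega(\sigma)}$ expansions in expectation on some task with $b=3$, no dead ends, and frozen noise of scale $\sigma$.

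The upper bound is proved in Sec. S2, and both lower bounds in Sec. S4.

## 6 Related Work

The closest work is Asai's [1], which introduces the model and proves lower bounds for GBFS on trees and digraphs. Independent heuristic errors go back to the analysis of A* on uniform trees by Huyn, Dechter and Pearl [12]. Platnick et al. [15] compare the expected costs of two uninformed methods for escaping a plateau. The guarantees stated for bandit-based planners [2, 18] concern regret. Our lower bounds apply to those planners, but we prove no upper bound for them. We know of no earlier bound that is polynomial in the scale of frozen noise on arbitrary undirected graphs.

Tree search with repeatable noisy queries is classical [8]. Persistent noise has been studied for sorting [5] and for directional advice on trees [4]. Averaging over nearby points was used against persistent noise in submodular optimization by Hassidim and Singer [11], and Friedrich et al. [9] analyze frozen noise on the hypercube. These works rely on a known structure of the domain. Banerjee et al. [3] study graph search with distance predictions in terms of the number of wrong predictions, whereas here every prediction may be wrong.

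The randomized tests of Algorithm 2 follow the sparse vector technique [7] and its use in adaptive data analysis [6]. Charging each data point only for the queries it affects follows Kaplan, Mansour and Stemmer [13]. We bound these charges by the progress of the search. The classification of planning domains by reversibility is due to Hoffmann [10].

## 7 Conclusion

On invertible state spaces, frozen heuristic noise costs $\tilde\Theta(\sigma^6)$ expansions per step, and this rate is attainable without knowing $\sigma$. The algorithm combines Monte-Carlo averages with an optimistic bonus for local spread. Two-step undoing makes the cost quasi-polynomial, and general actions make it at least exponential.

These results assume independent errors, which practical heuristics satisfy at best approximately, and we have not evaluated the algorithms empirically. The hard tasks of Theorem 1 are very large. It remains open whether the exponent 6 can be lowered when factors polynomial in $\log|V|$ are allowed. We also do not know the best exponent in Theorem 2.

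# Appendix

## S1 The Proof of Lemma 2

Let $\kappa=\beta^2\sigma^2/M\le\frac12$. Let $X$ be the smallest value of $\Phi$ among the states given to the generator so far. While no goal has been found, $1\le X\le d$, and the pool contains a patch with $\Psi_S\le X-1$ throughout. The run makes at most $256D^3N$ tests.

We distinguish two kinds of *error*.

- A *miss* is a failed test $(j,S)$ with $j=X-1$ and $\Psi_S\le j$ throughout $S$.
- A *false pass* is a passed test $(j,S)$ with $\operatorname{avg}_S(j+1-\Psi_S)_+<\frac18$.

**1. Progress without errors.** If no miss has occurred, every completed scan ends with

$$\ell\le X-1.\tag{2}$$

If no false pass has occurred either, the draw from the incumbent $S$ lowers $X$ in expectation by

$$\operatorname{avg}_S(X-\Phi)_+\ge\operatorname{avg}_S(\ell+1-\Psi_S)_+\ge\tfrac18.$$

This holds conditionally on the noise and the past. From any point, the expected number of further draws before an error or termination is therefore at most $8d$. By Markov's inequality, $16d$ such draws occur with probability at most $\frac12$. Hence the run ends with neither an error nor a goal with probability at most $2^{-\lfloor D/d\rfloor}$.

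**2. A change of measure.** Fix a test number $i$. A *history* $\pi$ lists the outcomes of all tests and draws before test $i$. Since the generator does not read $h$, the history alone determines the tested pairs $(j_t,S_t)$ for $t\le i$. Write $S=S_i$, and let $p_t$ be the pass probability of test $t$ under noise $\xi$. The probability of $\pi$ given $\xi$ is

$$P_\xi(\pi)=c_\pi\prod_{t<i,\ \text{passed}}p_t\prod_{t<i,\ \text{failed}}(1-p_t),$$

where $c_\pi$ does not depend on $\xi$.

Let $\bar\xi=\operatorname{avg}_S\xi$. Define $\Delta_v=\beta\sigma_v^2/M$ for $v\in S$, and $\Delta_v=0$ elsewhere. For each fixed $\pi$, completing the square in the Gaussian density gives

$$\mathbb E\big[P_\xi(\pi)e^{\pm\beta\bar\xi}\big]\le e^{\kappa/2}\,\mathbb E\big[P_{\xi\pm\Delta}(\pi)\big].$$

The shift changes $\beta Y(S_t)$ by at most $\kappa o_t$, where $o_t=|S_t\cap S|/M$. For $p(z)=1/(1+e^z)$, the derivative of $\ln p$ lies in $[-1,0]$. The derivative of $\ln(1-p)$ is $p$, which is positive and decreasing. An upward shift can thus increase only the factors of failed tests, and a downward shift only those of passed tests. We obtain

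$$\mathbb E\big[P_\xi(\pi)e^{\beta\bar\xi}\big]\le e^{\kappa/2}\,\mathbb E\Big[P_\xi(\pi)\exp\Big(\kappa\sum_{t<i}p_to_t\Big)\Big],\tag{3}$$

$$\mathbb E\big[P_\xi(\pi)e^{-\beta\bar\xi}\big]\le e^{\kappa/2}\,\mathbb E\Big[P_\xi(\pi)\exp\Big(\kappa\sum_{t<i,\ \text{passed}}o_t\Big)\Big].\tag{4}$$

**3. Misses.** Fix $j$, and consider the histories for which $j_i=j$ and a failure of test $i$ would be a miss. For these, $1-p_i\le e^{-\beta/2+\beta\bar\xi}$.

Call a state *low* if $\Phi\le j$, and let $q_t$ be the fraction of low states in $S_t$. All of $S$ is low, so $o_t\le q_t$. No low state has been drawn, because $X=j+1$.

Given $\xi$ and the past, test $t$ passes and is immediately followed by a low draw with probability $p_tq_t$. Since $e^x(1-x)\le1$, the process

$$\exp\Big(\sum_t p_tq_t\Big)\cdot\mathbf 1\{\text{no low state drawn}\}$$

is a supermartingale, where a passed test and its draw count as one step. Histories are disjoint events, so the sum of $P_\xi(\pi)\exp(\kappa\sum_{t<i}p_to_t)$ over our histories is at most 1. By (3), test $i$ is a miss at level $j$ with probability at most $e^{1/4-\beta/2}$.

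**4. False passes.** Fix $j$, and consider the histories without a miss for which $j_i=j$ and a pass of test $i$ would be false. Put $g=\operatorname{avg}_S(\Psi_S-j-1)_+$. Then $\operatorname{avg}_S\Psi_S-j-\frac12\ge g+\frac38$, so

$$p_i\le\exp\big(-\beta g-3\beta/8-\beta\bar\xi\big).\tag{5}$$

The earlier passed tests have distinct integer levels $j_t>j$. For each of them, now let $q_t$ be the fraction of $S_t$ with $\Phi<(j+j_t)/2$. A state $v\in S$ satisfies $\Phi(v)\ge(j+j_t)/2$ for at most $2(\Phi(v)-j)_+$ of these tests. Since $\Phi\le\Psi_S$ on $S$,

$$\sum_{t<i,\ \text{passed}}o_t\le2g+2+\sum_{t<i,\ \text{passed}}q_t.\tag{6}$$

Call a passed test $t$ a *halving* if the draw right after it has $\Phi<(j+j_t)/2$. Given the pass, this has probability $q_t$. Let $H$ count the halvings. Since $e^{q/2}(1-q/2)\le1$, the process $2^{-H}\exp(\frac12\sum_{\text{passed}}q_t)$ is a supermartingale for each fixed $\xi$.

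In our histories, (2) shows that the next pass after a halving has less than half the previous gap $j_t-j$. These gaps lie in $[1,D]$, so $2^H\le2D$. Therefore the sum of $P_\xi(\pi)\exp(\kappa\sum_{\text{passed}}q_t)$ over our histories is at most $2D$.

Combine this with (4), (5) and (6). The factor $e^{-(\beta-2\kappa)g}$ is at most 1. So test $i$ is a false pass at level $j$, with no earlier miss, with probability at most

$$2D\,e^{5\kappa/2-3\beta/8}\le7D\,e^{-3\beta/8}.$$

**5. Summation.** Summing Steps 3 and 4 over $i\le256D^3N$ and $0\le j<D$, an error occurs with probability at most $2^{11}D^5Ne^{-3\beta/8}\le D^{-2}$. Step 1 completes the proof. ∎

## S2 The Proofs of the Upper Bounds

### S2.1 Theorem 1

A run makes at most $17DN(M)$ expansions. The runs with $DN(M)\le C$ therefore make $O(C\log C)$ expansions in total.

For $i\ge0$, let $D_i=2^{i+\lceil\log_2d\rceil}$. Let $M_i$ be the least power of two that satisfies the condition of Lemma 2 with $D=D_i$, and put $C_i=D_iN(M_i)$. This run fails with probability at most $4^{-i}+2^{-2^i}\le2\cdot4^{-i}$. PatchSearch continues beyond it only if it fails, so the expected cost is

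$$O\Big(\sum_{i\ge0}4^{-i}C_i\log C_i\Big).\tag{7}$$

No independence between runs is needed. For $N(M)=3b^2M^3$, we have $M_i=O(\sigma^2(i+\log(db\sigma))^2)$. Substituting this into (7) gives the claim. ∎

### S2.2 Theorem 2

Take $M$ odd. Modify Algorithm 1 so that each search continues until it has $M^2$ thin states. Some $M$ of them share a radius $\rho$; output these as a patch of *type* $\rho$, with bonus $\rho$. Balls have type 0. The proof of Lemma 1 is unchanged, and the cost becomes $O(b^2M^4)$.

Start with the patches generated from $s_0$. In each round, select for each type the pooled patch with the smallest median of $h$. Apply the generator to every state of every selected patch. There are at most $M$ types, so a round costs $O(b^2M^6)$ expansions.

At most $2|V|$ different sets can appear as patches: one ball per state, and one thin patch per starting state $w$. They do not depend on $h$. By Hoeffding's inequality, except with probability $4|V|e^{-2\gamma^2M}$, all of them satisfy

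$$\theta_{\min_Sh^*-1}<\operatorname{median}_Sh\le\theta_{\max_Sh^*}.\tag{8}$$

Assume (8), and define $X$ as in Sec. S1. The pool has a patch of some type $\rho$ on which $h^*\le X-1+\rho$. The selected patch of that type therefore has median at most $\theta_{X-1+\rho}$. By (8), it contains a state with $h^*\le X-1+\rho$. This state has $\Phi\le X-1$. Thus $X$ decreases in every round, and a goal is found within $d$ rounds.

It suffices to have $M\ge\ln(4|V|/\delta)/(2\gamma^2)$. Interleave the runs with $M=2^k+1$ for $k\ge1$, giving run $k$ a share $1/(k(k+1))$ of the expansions. This costs a further factor $O(\log^2M)$. ∎

### S2.3 Theorem 3

Use $\Phi=h^*$ and zero bonuses. A *hop* leads from $v$ to any of the at most $bM$ states at distance $r(v)+1$. The generator returns the balls of all states within $J=2+\lceil\log_{1+1/\lambda}(\lambda M)\rceil$ hops of $u$. Its cost is at most

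$$N(M)=2M(bM)^J=\exp(O(\log^2M)).$$

Suppose it finds no goal, and hop along a shortest path $u=v_0,v_1,\dots$ to a goal. If $\lambda(r(v_k)+1)<k$, then (1) gives $h^*\le h^*(u)-1$ throughout $B(v_k)$, as required. Otherwise the next hop multiplies $k$ by at least $1+1/\lambda$. The first hop gives $k\ge1$, and the required case holds once $k>\lambda M$. Hence it occurs within $J$ hops.

Lemma 2 now applies with $M_i=(\sigma+i+\log d)^{O(1)}$, and (7) gives the bound. ∎

## S3 The Proof of the Lower Bound in Theorem 1

We construct a random task, independent of the noise, and bound the average cost of any deterministic algorithm. This implies the claim for randomized algorithms.

**1. The task.** Put $W=2^m$ and $K=7m+3$, where $m$ is the largest integer with

$$32WK^3/\sigma^2\le1/(100m).$$

Then $W=\Theta(\sigma^2/\log^4\sigma)$. A *fan* is a complete binary tree of depth $m$ whose $W$ leaves are prolonged by paths of equal length. A *gadget* is a rooted tree with three tiers of fans.

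- One fan leads from the root to $W$ *first hubs* at depth $K_1=2m+1$.
- From each first hub, a fan leads to $W$ *second hubs* at depth $K_2=6m+3$.
- From each second hub, a fan leads to $W$ *leaves* at depth $K$.

One of the $W^3$ leaves, chosen uniformly and independently for each gadget, is its *door*. A *maze* is obtained from a gadget by joining every hub, by one edge, to the root of a new gadget, recursively.

Start with a maze of stage $\lfloor d/K\rfloor$. Each door of a maze of stage $s>1$ is the root of a new maze of stage $s-1$. The doors of stage 1 are the goals. An initial path makes the solution length exactly $d$. All degrees are at most 4.

In a maze of stage $s$,

$$h^*(v)=(s-1)K+\operatorname{dist}(v,\text{nearest door of that maze}).$$

Indeed, this function is consistent where mazes meet, changes by at most 1 along edges, vanishes exactly at the goals, and decreases along some edge at every other state. In particular, the doors of stage $s$ do not affect $h^*$ in higher stages.

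**2. Moving a door has a local effect.** The *zone* of a second hub is the set of its descendants within distance $3K$. Second hubs on a downward path are at least $K_2$ apart, so a state lies in at most four zones.

Let $z$ be the door of a gadget $G$, below the hubs $\eta_1$ and $\eta_2$. Every hub has the door of its attached gadget at distance $K+1$. The following hubs are at distance at least $K+1$ from $z$:

- the other first hubs of $G$, since $K+K_1-2m=K+1$;
- the other second hubs of $G$ below $\eta_1$, since $K+K_2-2(K_1+m)=K+1$;
- the first hubs of the gadget attached to $\eta_1$, since $(K-K_1)+1+K_1=K+1$.

If the path from $v$ to $z$ passes through one of these hubs, then $z$ is not the unique nearest door to $v$. The same holds for descendants of $\eta_2$ outside its zone, which have another door within distance $2K$. Below the root of $G$, the door $z$ can therefore be uniquely nearest only in the zone of $\eta_2$ and in three fans, each with at most $WK$ states.

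States not below the root of $G$ are equally far from all leaves of $G$. Moving the door of $G$ to another leaf thus changes $h^*$ in this maze only in two zones and at $6WK$ further states at most. Each change is at most $2K$.

**3. A stronger algorithm.** Fix a stage, and condition on the doors and the noise of all higher stages. Consider the first $T=\lfloor W^3/400\rfloor$ expansions in this stage, stopping if one of its doors is found. They evaluate at most $3T$ new states.

We give the algorithm additional information. Before a leaf is evaluated, it is *checked*: the algorithm is told whether it is a door. Before the $W$-th evaluation in a zone, all $W$ leaves of that hub's fan are checked. There are at most $3T+12T\le W^3/2$ checks in total. It suffices to show that they find a door with probability at most $\frac12$.

**4. Unchecked leaves are hard to distinguish.** Let $\omega$ be the true assignment of doors, and suppose no door has been found. Let $\omega'$ be obtained by moving one gadget's door to another unchecked leaf. Both zones involved have fewer than $W$ evaluations. Let $\delta_k$ be the difference between the means of the $k$-th evaluation under $\omega$ and $\omega'$, divided by $\sigma$. By Step 2,

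$$\sum_k\delta_k^2\le\frac{(6WK+2W)(2K)^2}{\sigma^2}\le\frac1{100m}.$$

The log-likelihood ratio of the observations under $\omega$ against $\omega'$ is $\sum_k\delta_k\zeta_k+\frac12\sum_k\delta_k^2$. Given $\omega$, each $\zeta_k$ is a fresh standard Gaussian and each $\delta_k$ is determined by the past. By the exponential martingale inequality, the first sum reaches $\frac12$ while $\sum_k\delta_k^2\le1/(100m)$ with probability at most $e^{-100m/8}$.

Index gadgets by the order in which their roots are expanded. No earlier evaluation depends on their doors. Take a union bound over at most $T$ gadgets and $W^3$ alternative leaves for each. Except on an event $E$ of probability at most $W^6e^{-12m}<0.01$, all these likelihood ratios stay at most $e$.

**5. Each check rarely succeeds.** Fix observations $\tau$ in which no door has been found, and after which the $t$-th check is made, at a new leaf $z$ of a gadget $G$. Fix also the doors of all other gadgets. Let $p_y(\tau)$ be the density of $\tau$ when the door of $G$ is $y$.

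If the door is $z$ and $E$ has not occurred, then $p_z(\tau)\le e\,p_y(\tau)$ for each of at least $W^3/2$ unchecked leaves $y$. Hence

$$p_z(\tau)\le\frac{2e}{W^3}\sum_yp_y(\tau).$$

Multiply by the prior $W^{-3}$, and integrate over $\tau$ and the other doors. This shows that check $t$ finds the first door, outside $E$, with probability at most $2e/W^3$. The total success probability is at most $30eT/W^3+0.01<\frac12$.

Every stage must be passed, and each costs $\Omega(W^3)$ expansions in expectation. The total is $\Omega(dW^3/K)=\Omega(d\sigma^6/\log^{13}\sigma)$.

The task can be made finite by omitting the gadgets nested more than $W^3$ deep in a maze. This does not change $h^*$ at any state reachable with $T$ expansions from that maze's root. ∎

## S4 The Proofs of the Lower Bounds in Theorems 3 and 4

Both proofs take $\sigma_v=\sigma$ and use the same argument.

**1. Chains of gadgets.** Consider a finite directed gadget with a root $o$ and $n$ leaves, each at distance $K$ from $o$. Let $f_0(v)=\operatorname{dist}(v,o)+K$. Suppose that every leaf $z$ satisfies

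$$\sum_v\big(f_0(v)-\operatorname{dist}(v,z)\big)^2\le Q\sigma^2.$$

Chain $\lfloor d/(K+1)\rfloor$ copies of the gadget. In each copy, a uniformly random leaf has an extra arc to the next root, or to the goal in the last copy. Add an initial path to make the solution length $d$. In a copy with chosen leaf $z$, we have $h^*=\operatorname{dist}(\cdot,z)$ plus a constant that does not depend on the random choices.

Fix a copy, and condition on the earlier ones. Let $P_z$ be the law of the search when $z$ is chosen. Let $P_0$ be its law when there is no extra arc and the means are $f_0$ plus the same constant. The likelihood ratio of the heuristic values has second moment at most $e^Q$ under $P_0$.

Let $A_z$ be the event that $z$ is among the first $T$ states expanded in the copy. By the Cauchy–Schwarz inequality,

$$\frac1n\sum_zP_z(A_z)\le\frac1n\sum_z\sqrt{e^QP_0(A_z)}\le\sqrt{e^QT/n}.$$

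Taking $T=\lfloor ne^{-Q}/4\rfloor$ shows that the chain costs $\Omega(d\,ne^{-Q}/K)$ expansions in expectation.

**2. Theorem 4.** Take a complete binary out-tree of depth $K=\lfloor\sigma/2\rfloor-1$, and add an arc from every other state to its root. Only the $K$ non-root states on the path to $z$ differ from $f_0$, each by at most $K+1$. So $Q=K/4$ is valid, while $n=2^K$. Step 1 gives the claim. ∎

**3. The gadget for Theorem 3.** Put $m=\lfloor\frac14\log_2\sigma\rfloor$, $q=m^2+1$, $K_i=3q\,4^i$, and $K=K_m$.

Build an out-tree that starts with a path of length $K_0$ from $o$. For $0\le i<m$, each state at depth $K_i$ starts a fan with $2^m$ ends at depth $K_{i+1}$, branching in its first $m$ steps. Call the ends of fans *hubs*. There are $n=2^{m^2}$ leaves and at most $2^q$ hubs.

Add a complete binary in-tree of depth $q$ with root $o$. Join each hub at depth $K_i$ to its own leaf of the in-tree by a directed *return path* of length $K_i-q$. Finally, for every arc $(u,v)$, including those that connect the chain, add an auxiliary state $a$ with arcs $v\to a\to u$.

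Every arc now lies on a directed triangle, so the task is 2-undoable. Out-degrees are at most 4. Between original states, an arc costs 1 forward and 2 backward.

**4. Few states depend on the leaf.** Fix a leaf $z$. Let $R$ consist of the gadget's first path, the $m$ fans traversed on the way to $z$, and the return paths of the hubs on that way. Ignoring directions, $R$ is a tree. A path from outside $R$ to $z$ enters $R$ for the last time at a state $c$ of one of three kinds.

- If $c=o$, the remaining cost is at least $K=f_0(c)$.
- If $c$ is a hub at depth $K_{i+1}$ off the way to $z$, the remaining cost is at least
$$2(K_{i+1}-K_i-m)+(K-K_i-m)\ge K+K_{i+1}\ge f_0(c).$$
- If $c$ is the end of the return path of a hub at depth $K_i$, the remaining cost is at least
$$2(K_i-q)+(K-K_i)\ge K+q\ge f_0(c).$$

The route through $o$ has length $f_0(v)$. So $\operatorname{dist}(v,z)=f_0(v)$ for every original state $v$ outside $R$. The same argument gives $\operatorname{dist}(o,z)=K$.

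An auxiliary state inherits the discrepancy of its only successor. Thus $O(2^mK)$ states differ from $f_0$, each by at most $3K$. We may take

$$Q=O(2^mK^3/\sigma^2)=O(m^6\,2^{7m}/\sigma^2)=o(1).$$

Step 1 gives $\Omega(d\,2^{m^2}/K)=d\exp(\Omega(\log^2\sigma))$ expansions. ∎
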